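# UNIFORM LAWS OF LARGE NUMBERS FOR EXERCISE RULES IN THE AMERICAN LIMIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error estimates for the Monte Carlo valuation of Bermudan options rest on a uniform law of large numbers for stopped payoffs, with a complexity bound of order $T\log T$ for $T$ exercise dates. We ask what remains of this law when the dates become dense, and answer the question for Brownian motion in $\mathbb R^d$. Suppose that after an initial lock-out period an arbitrary half-space serves as exercise region at each date. Then the uniform error of $n$ paths has exact order $\min\{(T^{(d+1)/(d+3)}/n)^{1/2},\,n^{-2/(d+5)}\}$, and so tends to zero uniformly in $T$. For regions bounded by quadrics the order is $\min\{1,(T\log T/n)^{1/2}\}$. As an application, optimizing the exercise boundary of a Black–Scholes put on the sample produces a bias of exact order $n^{-1/3}$ in the American limit.

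2020 *Mathematics Subject Classification.* Primary 60G40, 91G60; Secondary 60J65, 65C05, 41A46.

*Key words and phrases.* Optimal stopping, American options, empirical processes, bracketing entropy, first passage times, foresight bias.

## 1. Introduction

### 1.1. Exercise Rules Fitted to Simulated Paths.

Many numerical methods for American options select an exercise rule by inspecting $n$ simulated paths. Longstaff and Schwartz [18] do so by regression, and Andersen [1] by maximizing the average payoff over one threshold per date. If $\mathcal Y$ is the class of stopped payoffs that a method can produce, the expected gap between the sample value and the true value of the selected rule is at most

$$\Delta_n(\mathcal Y)=\mathbb E\sup_{y\in\mathcal Y}|P_ny-Py|. \tag{1.1}$$

Egloff and Min-Oo [12, Proposition 6.2] showed that $k$ basis functions at each of $T$ dates generate a class of pseudo-dimension at most $2kT\log_2(eT)$. For payoffs in $[0,1]$, the standard bound for VC classes [23, Theorems 2.6.7 and 2.14.1] then gives

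$$\Delta_n(\mathcal Y)\le C\sqrt{kT\log(eT)/n}. \tag{1.2}$$

The later error analysis of the Longstaff–Schwartz algorithm also proceeds through VC theory [11, 24]. But an American option corresponds to $T\to\infty$, where (1.2) says nothing. It is therefore natural to ask whether the classes of [12] are Glivenko–Cantelli uniformly in $T$, and how $\Delta_n$ really depends on $T$.

We know of no earlier answer. Belomestny [4] obtains rates for optimized stopping regions when the number of dates is fixed. Guan and Mišić [14] bound the Rademacher complexity of randomized rules with constrained weights. Goel, Dann and Brunskill [13] treat policy classes whose VC dimension does not grow with the horizon. For threshold rules, Jin, Kesselheim, Ma and Singla [16] show that the sample complexity is linear in $T$, up to a logarithm, for the worst joint distribution. They also give a horizon-free bound for dynamic programming with independent rewards.

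Results on the stability of hitting times either assume regularity of the boundary [5, 6] or, as in Soner and Tissot-Daguette [20, Theorem 4.1], add up one error term per date.

### 1.2. Approach and Contributions.

We take a $d$-dimensional Brownian state process, which covers the Black–Scholes model in logarithmic coordinates, and $T$ equidistant dates in the time interval $(1,2]$. For arbitrary half-spaces as exercise regions, Theorem 6.2 gives

$$\Delta_n\asymp\Phi(n,T):=\min\Big\{\sqrt{T^{(d+1)/(d+3)}/n},\ \ n^{-2/(d+5)}\Big\}. \tag{1.3}$$

Thus $T$ free thresholds in one dimension behave like $\sqrt T$ parameters, and the error stops growing at the level $n^{-1/3}$. The bound $n^{-2/(d+5)}$ holds even for arbitrary open convex continuation regions. Its exponent is the classical one for convex sets in dimension $d+4$, see [10].

For quadratic regions the conclusion is reversed. Theorem 6.3 shows that (1.2) is attained, including its logarithm. For the put with a polynomial basis the transition occurs between degrees one and two (Corollary 6.4). If exercise is allowed from time zero, (1.3) holds up to a factor $\log T$, but uniformity in $T$ is lost (Proposition 6.5). Theorem 7.1 shows that the rate (1.3) is realized by an actual estimator, the put price obtained by optimizing thresholds on the sample.

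The main difficulty is that the regions at different dates are unrelated. In Section 3 we prove that first passage over an arbitrary boundary is as stable under a shift as first passage over a constant one. Section 4 turns this into an entropy estimate. Section 5 supplies two inequalities for empirical processes, Sections 6 and 7 contain the main theorems, and Section 8 lists open questions.

### 1.3. Remark on Notation.

As in [12], $Pg$ is the expectation of $g$ and $P_n$ is the empirical measure of $n$ independent paths $W^1,\dots,W^n$. The symbol $\mathbb E$ refers to the sample. Positive constants $c,C$ may change from line to line. They may depend on $d$ and the payoff, but never on $n$, $T$ or the rule. We write $\asymp$ for two-sided bounds with such constants.

## 2. Exercise Rules and Stopped Payoffs

### 2.1. Basic Assumptions.

Let $W$ be a standard Brownian motion in $\mathbb R^d$ with $W_0=0$. The exercise dates are $s_t=1+t/T$ for $t=1,\dots,T$, where $T\ge2$. Drift, covariance and discounting are absorbed into the payoff.

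**Assumption 2.1.** *The payoff $f:[0,2]\times\mathbb R^d\to[0,1]$ satisfies*
$$|f(s,x)-f(s',x')|\le\ell\,(|x-x'|+|s-s'|^{1/2})$$
*for some $\ell\ge1$, and $f(2,\cdot)$ is not constant.*

Throughout we put $\gamma=(d+3)/2$, so that
$$\Phi(n,T)=\min\{(T^{1-1/\gamma}/n)^{1/2},\,n^{-1/(1+\gamma)}\}.$$

### 2.2. The Classes $\mathcal Y$.

Exercise regions $A_1,\dots,A_{T-1}\subset\mathbb R^d$ define
$$\tau_A=\min\{s_t:W_{s_t}\in A_t\}\wedge2,\qquad y_A=f(\tau_A,W_{\tau_A}),$$
where $\min\emptyset=\infty$. The functional $y_h$ of [12] is the case $A_t=\{h_t\le f(s_t,\cdot)\}$.

We write $\mathcal Y_T^{\rm aff}$ and $\mathcal Y_T^{\rm quad}$ for the classes obtained when each $h_t-f(s_t,\cdot)$ ranges over the polynomials of degree at most one and two, respectively. We write $\mathcal Y_T^{\rm cvx}$ for the class in which each $A_t$ has an open convex complement.

All three classes contain the bounded, nonconstant function $f(2,W_2)$. Hence each satisfies

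$$\Delta_n\ge c\,n^{-1/2}. \tag{2.1}$$

### 2.3. Cuts.

A *cut* is a pair $(s,a)$, where $s\in(1,2]$ is rational and $a$ is a nonconstant affine function with rational coefficients. A *rule* is a finite set $R$ of cuts. Put
$$\sigma_R=\min\{s:(s,a)\in R,\ a(W_s)\ge0\},\qquad y_R=f(\sigma_R\wedge2,W_{\sigma_R\wedge2}).$$
For $T\le\infty$ let $\mathcal R_T$ be the countable set of rules with at most $T$ cuts.

Every member of $\mathcal Y_T^{\rm aff}$ is a pointwise limit of functions $y_R$ with $R\in\mathcal R_T$. The same holds for $\mathcal Y_T^{\rm cvx}$ with $\mathcal R_\infty$, because an open convex set is an increasing union of interiors of rational polytopes. It therefore suffices to prove upper bounds for rules. Rational approximation also shows that the suprema in (1.1) are measurable.

## 3. First Passage over an Arbitrary Boundary

Let $B$ be a real Brownian motion with $B_0=0$ and filtration $(\mathcal F_s)$. The constants in this section are absolute.

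For an integer $m\ge0$, a *walk with lag $m$* is a sequence $U_j=B_{t_j}-b_j$, $j\ge1$, with deterministic times satisfying $t_1\ge m$ and $1\le t_{j+1}-t_j\le3$. The levels $b_j\in\mathbb R\cup\{\infty\}$ are deterministic, and only finitely many are finite. Define

$$F(\lambda)=\sum_jP\Big(U_j\ge-\lambda,\ \max_{i\le j+m}U_i<0\Big),\qquad G=\sum_jP\Big(0\le U_j<1,\ \max_{i\le j+m,\,i\ne j}U_i<0\Big).$$

Thus $F$ counts near misses that are followed by $m$ further steps without a crossing. The events in $G$ are disjoint, so $G\le1$.

**Lemma 3.1.** *Let $\theta\in\{0,\frac12\}$ and $K\ge1$. If $G\le K(m+1)^{-\theta}$ for all walks and lags, then $F(\lambda)\le CK\lambda^3(m+1)^{-\theta}$ for all walks, all lags and all $\lambda\ge1$.*

*Proof.* Fix $N$. Let $F^*<\infty$ be the supremum of $(m+1)^\theta F(1)$ over the walks with $m\le N$ and at most $N$ finite levels.

For an integer $k\ge1$, split the indices into residue classes modulo $k^2$. In the $j$-th term of $F(k)$ keep only the constraints from the class of $j$. After dividing time by $k^2$ and space by $k$, each class is a walk with lag $m'=\lfloor m/k^2\rfloor$, and $m'+1\ge(m+1)/k^2$. Therefore

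$$F(k)\le k^3F^*(m+1)^{-\theta}. \tag{3.1}$$

It remains to bound $F^*$ independently of $N$. Let $U$ be Gaussian with mean $\mu$ and variance in $[\frac12,3]$, and let $L\ge2$ be an integer. We claim that

$$P(-1\le U<0)\le e^{2L+1}P(0\le U<1)+C\sum_{k>L}e^{-(k-2)^2/6}P(-k-1\le U<0). \tag{3.2}$$

If $\mu\ge-L$, the density at $u\in[-1,0)$ is at most $e^{2L+1}$ times the density at $u+1$. Otherwise $-k\le\mu<-k+1$ for some $k>L$. Then $P(U\ge-1)\le e^{-(k-2)^2/6}$, while $P(-k-1\le U<0)\ge P(-1\le U-\mu\le0)\ge c$. This proves (3.2).

Given $(B_{t_i})_{i\ne j}$, the variable $B_{t_j}$ is Gaussian with variance in $[\frac12,3]$, except possibly when $j=1$ and $m=0$. Apply (3.2) conditionally, multiply by the indicator of the constraints with $i\ne j$, and sum over $j$. This gives
$$F(1)\le1_{\{m=0\}}+e^{2L+1}G+C\sum_{k>L}e^{-(k-2)^2/6}F(k+1).$$
By (3.1), a sufficiently large absolute $L$ yields $F^*\le1+e^{2L+1}K+F^*/2$. □

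A *boundary* is a function $b:[0,\infty)\to\mathbb R\cup\{\infty\}$ that is finite at finitely many points, called its dates. Put $\sigma_b=\min\{s:B_s\ge b(s)\}$.

**Theorem 3.2.** *Let $\varepsilon,r>0$. For every boundary whose dates are all at least $r^2$,*
$$P(\sigma_b<\infty,\ \sigma_{b+\varepsilon}\ge\sigma_b+r^2)\le C\varepsilon/r.$$

*Proof.* By scaling we may take $r=1$, and then assume $\varepsilon\le1$. For each integer $k\ge1$ let $b_k$ be the minimum of $b$ on $[k,k+1)$, attained at $t_k$. Put $U_k=B_{t_k}-b_k$ and $M_k=\max_{[k,k+1)}(B-b)$. The event in question implies $\sigma_b>k-1$ and $0\le M_k<\varepsilon$ for $k=\lfloor\sigma_b\rfloor$.

When $b_k<\infty$ we can write
$$M_k=(B_{k-1}-b_k)+(B_k-B_{k-1})+\eta_k,$$
where $\eta_k$ is independent of $\mathcal F_k$ and $|\eta_k|\le\sup_{[k,k+1]}|B-B_k|$. The middle term has density at most $Ce^{-|x|}$, so
$$P(0\le M_k<\varepsilon\mid\mathcal F_{k-1})\le C\varepsilon\,e^{-|B_{k-1}-b_k|}\le2C\varepsilon\,P(1\wedge e^{U_k}\mid\mathcal F_{k-1}).$$
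The last step holds because $B_{t_k}\ge B_{k-1}$ with conditional probability $\frac12$.

On $\{\sigma_b>k-1\}$ we have $U_i<0$ for all $i\le k-2$. The even and the odd indices each form a walk with lag $0$. Each parity therefore contributes at most
$$C\varepsilon\Big(1+\sum_{\lambda\ge1}e^{1-\lambda}F(\lambda)\Big).$$
This is at most $C\varepsilon$ by Lemma 3.1 with $\theta=0$ and $K=1$. □

**Corollary 3.3.** *Every walk with lag $m$ satisfies $F(\lambda)\le C\lambda^3(m+1)^{-1/2}$ for $\lambda\ge1$.*

*Proof.* Put $b(t_j)=b_j$. For $m\ge1$, Theorem 3.2 gives
$$G\le P(\sigma_b<\infty,\ \sigma_{b+1}\ge\sigma_b+m)\le C/\sqrt m.$$
Now apply Lemma 3.1 with $\theta=\frac12$. □

## 4. Entropy of the Stopped Payoffs

### 4.1. Profiles.

Put $D=d-1$ and $Q=[-1,1]^D$. Sort the cuts into $2d$ *types* by the position and sign of a linear coefficient of largest modulus. Until Theorem 4.4 we consider rules whose cuts have one fixed type. After a permutation and reflection of coordinates, their affine functions can be normalized to
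$$a(z,x)=x+\langle p,z\rangle-b,\qquad z\in\mathbb R^D,\quad x\in\mathbb R,\quad p\in Q.$$
These functions are $d$-Lipschitz. We write $W=(Z,B)$ accordingly.

Let $\delta=2^{-q}$, $N=\delta^{-2}$ and $u_j=1+j\delta^2$. The *windows* are the intervals $I_j=(u_{j-1},u_j]$, $1\le j\le N$. Clip all intercepts $b$ to $[-1/\delta,1/\delta]$. This changes no stopping time outside the event $\{d\sup_{[0,2]}|W|\ge1/\delta\}$, whose probability is at most $C\delta$.

Let $\phi_j(z)$ be the maximum of $\langle p,z\rangle-b$ over the clipped cuts in $I_j$, with $\max\emptyset=-\infty$. The *profile* of the rule is the sequence

$$\psi_j=\max_{i\le j}\big(\phi_i-d\delta(j-i)\big). \tag{4.1}$$

Two rules are *$\delta$-close* if, for each $j$, their profiles are either both $-\infty$ or satisfy
$$|\psi_j(z)-\psi'_j(z)|\le\delta(1+|z|^2)\quad\text{for all }z.$$

### 4.2. Stability of the Stopping Times.

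**Proposition 4.1.** *Let $\sigma^-$ and $\sigma^+$ be the infimum and supremum of $\sigma_R$ over a family of pairwise $\delta$-close rules. Then*
$$P(\sigma^-<\infty,\ \sigma^+>\sigma^-+r^2)\le C\delta/r,\qquad0<r\le1. \tag{4.2}$$

*Proof.* We may work with the clipped rules and assume $r\ge2\delta$. Put $m=\lfloor r^2/\delta^2\rfloor-1$, so that $r^2/(2\delta^2)\le m\le N$.

*Step 1: comparison with a single walk.* Let $\psi$ be the profile of one member of the family. Put
$$Y_j=\delta^{-1}\big(B_{u_j}+\psi_j(Z_{u_j})\big)\quad(j\le N),\qquad Y_j=-\infty\quad(j>N).$$
Set $W_s=0$ for $s<0$ and define
$$O_{j,l}=\delta^{-1}\sup_{0\le v\le l\delta^2}|W_{u_j}-W_{u_j-v}|.$$
Let $\xi_j$ be the least integer $\lambda\ge1$ such that $O_{j,l}\le l$ for all integers $l\ge\lambda$. Then

$$|W_s-W_{u_j}|\le\delta(\xi_j+j-i),\qquad s\in I_i,\ i\le j. \tag{4.3}$$

Finally put $\chi=\lceil1+\sup_{[0,2]}|Z|^2\rceil$, $\zeta_j=\max(\xi_j,\chi)$ and $\kappa=d+1$.

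If some member stops in $I_j$, then (4.3) and closeness give $Y_j\ge-\kappa\zeta_j$. Conversely, suppose that $Y_j\ge\kappa\zeta_j$. By closeness and (4.1), every member has a cut $(s,a)$ in some $I_i$, $i\le j$, with $a(W_{u_j})\ge d\delta(\xi_j+j-i)$. Then $a(W_s)\ge0$ by (4.3), and hence $\sigma^+\le u_j$.

On the event in (4.2) there is thus a first index $j_0$ with $Y_{j_0}\ge-\kappa\zeta_{j_0}$. Since $\sigma^-\ge u_{j_0-1}$, it satisfies

$$Y_i<\kappa\zeta_i\quad\text{for all }i\le(j_0+m)\wedge N. \tag{4.4}$$

*Step 2: reduction to a constant tolerance.* Given $j_k$, put $\lambda_k=\zeta_{j_k}$. If some $i\le j_k+m/(2\lambda_k^2)$ has $Y_i\ge\kappa\lambda_k$, let $j_{k+1}$ be such an index. Otherwise stop.

Since $\sum_{\lambda\ge1}1/(2\lambda^2)<1$, induction and (4.4) show that $j_{k+1}\le j_0+m$ and $\lambda_{k+1}>\lambda_k$. The indices are therefore distinct and the procedure terminates. It produces $j\le N$ and $\lambda=\zeta_j$ for which $E_j(\lambda,\kappa\lambda)$ occurs, where
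$$E_j(\lambda,\Lambda)=\Big\{Y_j\ge-\Lambda,\ \max_{i\le j+\lfloor m/(2\lambda^2)\rfloor}Y_i<\Lambda\Big\}.$$
Conditionally on $Z$, the sequence $Y_j-\Lambda$ is a walk with times $t_j=N+j$. Corollary 3.3 gives

$$\sum_jP\big(E_j(\lambda,\Lambda)\mid Z\big)\le C\Lambda^3\lambda/\sqrt m,\qquad\Lambda\ge1. \tag{4.5}$$

*Step 3: large tolerances are rare.* If $\zeta_j=\lambda$, then $\chi=\lambda$ or $\xi_j=\lambda$. The event $\{\chi=\lambda\}$ is determined by $Z$ and has probability at most $Ce^{-c\lambda}$. By (4.5), its contribution summed over $j$ is at most $Ce^{-c\lambda}\lambda^4/\sqrt m$.

The event $\{\xi_j=\lambda\}$ is contained in $\Gamma=\{\lambda-1\le O_{j,\lambda}\le\lambda\}$, and $P(\Gamma)\le Ce^{-c\lambda}$. Obtain $W'$ from $W$ by resampling the increments on $[u_j-\lambda\delta^2,u_j]$ independently. The event $\Gamma'=\{O_{j,\lambda}(W')\le\lambda\}$ has probability at least $c$.

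Now $W$ is independent of $\Gamma'$, and $W'$ is independent of $\Gamma$. On $\Gamma\cap\Gamma'$ the two paths differ by at most $4\lambda\delta$, so each finite $Y_i$ changes by at most $4d\lambda$. Consequently
$$P\big(\Gamma\cap E_j(\lambda,\kappa\lambda)\big)\,P(\Gamma')\le P(\Gamma)\,P\big(E_j(\lambda,(\kappa+4d)\lambda)\big).$$
By (4.5) this case also contributes at most $Ce^{-c\lambda}\lambda^4/\sqrt m$. Summation over $\lambda$ gives $C/\sqrt m\le C\delta/r$. □

### 4.3. Counting Profiles.

For $D\ge1$ let $\mathcal M_k$ consist of the functions on $Q$ that vanish at $0$ and are maxima of at most $k$ affine functions with slopes in $Q$. By Bronshtein's theorem [7], the union of all $\mathcal M_k$ has an $\eta$-net in the supremum norm with at most $\exp(C\eta^{-D/2})$ elements.

We need a refinement that depends on $k$ and has no extra factor $\log k$. Its proof adapts the packing of Macbeath regions from convex approximation, see [2], and uses Minty's change of variables.

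**Lemma 4.2.** *For $0<\theta\le1$ and $\eta>0$, the class $\mathcal M_k$ is covered by $\exp(C_\theta k^{1-\theta}\eta^{-\theta D/2})$ balls of radius $\eta$ in the supremum norm.*

*Proof.* Put $\varepsilon=k^{-2/D}$. For $\eta\ge\varepsilon$ the claim follows from Bronshtein's theorem, so let $\eta<\varepsilon$. The same theorem provides $e^{Ck}$ convex functions $\Psi$, uniformly bounded and Lipschitz, such that every $\phi\in\mathcal M_k$ satisfies $\varepsilon\le\Psi-\phi\le3\varepsilon$ for one of them. Fix $\Psi$. The affine pieces of such a $\phi$ that are active somewhere on $Q$ belong to
$$\mathcal A=\{a\text{ affine with slope in }Q:\ \varepsilon\le\min_Q(\Psi-a)\le3\varepsilon\}.$$

For $a\in\mathcal A$ consider the convex bodies
$$M_a=\{l\text{ affine}:|l|\le\Psi-a\text{ on }Q\}\subset\mathbb R^{D+1},\qquad S_a=\{z\in Q:(\Psi-a)(z)\le4\varepsilon\}.$$
Let $z_a$ minimize $\Psi-a$, and let $\|\cdot\|$ be the norm with unit ball $S_a-S_a$. Convexity along segments from $z_a$ gives $(\Psi-a)(z)\ge\varepsilon\max(1,\|z-z_a\|)$ on $Q$. Hence $M_a$ contains every function $l_0+\langle p,\cdot-z_a\rangle$ with $|l_0|\le\varepsilon/2$ and dual norm $\|p\|_*\le\varepsilon/2$. By John's ellipsoid theorem the dual unit ball has volume at least $c/|S_a|$. Thus

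$$|M_a|\,|S_a|\ge c\,\varepsilon^{D+1}. \tag{4.6}$$

Put $\rho=\eta/(12\varepsilon)$. All the sets $(a+\rho M_a)\times S_a$ lie in
$$\Sigma=\{(l,z):\ z\in Q,\ \ l\le\Psi\text{ and }|l|\le C\text{ on }Q,\ \ (\Psi-l)(z)\le8\varepsilon\}.$$
If $(l,z),(l',z')\in\Sigma$ have slopes $p,p'$, then
$$\langle p-p',z'-z\rangle=(l-l')(z')+(l'-l)(z)\le16\varepsilon.$$
So once the bounded vector $p+z$ is fixed, $z$ ranges over a set of diameter at most $4\sqrt\varepsilon$. Once $p$ and $z$ are fixed, the intercept ranges over an interval of length at most $8\varepsilon$. It follows that $|\Sigma|\le C\varepsilon^{1+D/2}$.

Together with (4.6), this shows that any family $\mathcal N\subset\mathcal A$ with disjoint sets $a+\rho M_a$ has at most $Ck\rho^{-D-1}$ elements. Take a maximal such family. Each $a\in\mathcal A$ then has an $a'\in\mathcal N$ with $|a-a'|\le\rho(\Psi-a)+\rho(\Psi-a')$, and hence $|a-a'|\le4\rho(\Psi-a)$.

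Replacing each piece $a$ of $\phi$ by $a'$ multiplies $\Psi-\phi$ pointwise by a factor in $[1-4\rho,1+4\rho]$. It therefore changes $\phi$ by at most $12\rho\varepsilon=\eta$. The logarithm of the number of choices of $\Psi$ and of at most $k$ elements of $\mathcal N$ is bounded by
$$Ck\log(e\varepsilon/\eta)\le C_\theta k(\varepsilon/\eta)^{\theta D/2}=C_\theta k^{1-\theta}\eta^{-\theta D/2}.\qquad□$$

**Proposition 4.3.** *For $0<\theta<1$, the rules of one type in $\mathcal R_T$ split into at most $\exp(C_\theta T^{1-\theta}\delta^{-\gamma\theta})$ families of pairwise $\delta$-close rules. Those in $\mathcal R_\infty$ split into at most $\exp(C\delta^{-\gamma})$ such families.*

*Proof.* First let $d=1$, so that $\delta^{-\gamma}=N$. The sequence $\psi_j+j\delta$ is nondecreasing, has at most $T$ jumps, and takes values in $\{-\infty\}\cup[-1/\delta,2/\delta]$. Round it down to $\delta\mathbb Z$. The result is determined by its jump positions and its set of values, which leaves at most $\big(\sum_{i\le T}\binom{4N}{i}\big)^2$ possibilities. The logarithm of this number is bounded both by $CN$ and by $C_\theta T^{1-\theta}N^\theta$.

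Now let $d\ge2$, and consider a window function $\phi$ with $k\ge1$ pieces. Record $\phi(0)$ to within $\delta/2$. For each $i\ge0$, record the cell containing
$$z\mapsto2^{-i}\big(\phi(2^iz)-\phi(0)\big)$$
in a partition of $\mathcal M_k$ into sets of diameter at most $2^i\delta/8$. Two functions with the same record differ by at most $\delta(1+|z|^2)$ on $\mathbb R^D$, and this bound passes to the profiles. By Lemma 4.2 and a geometric series, there are at most $\exp(C_\theta k^{1-\theta}\delta^{-\theta D/2})$ records.

With Bronshtein's theorem in place of Lemma 4.2 the count is $\exp(C\delta^{-D/2})$ for all $k$ together. Since $N\delta^{-D/2}=\delta^{-\gamma}$, this proves the second claim.

For the first claim, also record the number $k_j$ of cuts in each window. This costs a factor $\binom{T+N}{T}\le\exp(C_\theta T^{1-\theta}N^\theta)$. Hölder's inequality gives $\sum_jk_j^{1-\theta}\le T^{1-\theta}N^\theta$, which completes the count. □

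The *oscillation* of a family of functions is the function $O=\sup|g-g'|$, the supremum being over all pairs in the family.

**Theorem 4.4.** *Let $T\le\infty$, $\delta=2^{-q}$ and*
$$H(\delta)=\min\{\delta^{-\gamma},\ T^{1-1/(2\gamma)}\delta^{-1/2}\}.$$
*Then $\mathcal R_T$ has a partition into at most $e^{CH(\delta)}$ cells, in each of which the oscillation of the payoffs $y_R$ satisfies*
$$P(O>u)\le C\delta/u\quad\text{for all }u>0.$$

*Proof.* Split each rule by type, and take the product of the partitions from Proposition 4.3 with $\theta=1/(2\gamma)$. The time $\sigma_R$ is the minimum of the times of the $2d$ types. A gap $\sigma^+-\sigma^->r^2$ in a cell therefore forces such a gap for the type with the smallest infimum. Hence (4.2) holds for every cell.

Put $\tau^\pm=\sigma^\pm\wedge2$ and $\tau'=\tau^+\wedge(\tau^-+r^2)$. These are stopping times of the right-continuous Brownian filtration. By (4.2),
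$$P(\tau'-\tau^-)=\int_0^{r^2}P(\tau^+-\tau^->v)\,dv\le C\delta r.$$
Doob's inequality now gives
$$P\Big(\sup_{[\tau^-,\tau']}|W-W_{\tau^-}|>r\Big)\le C\delta/r.$$
Outside this event and the one in (4.2) we have $O\le3\ell r$. Since $O\le1$, it suffices to take $r=u/(3\ell)$ for $u\le1$. □

## 5. Tools from Empirical Process Theory

We use two known inequalities. The first is Bernstein's maximal inequality [22, Lemma 19.33]: a class $\mathcal G$ of $M$ functions with $|g|\le a$ and $Pg^2\le v$ satisfies

$$\Delta_n(\mathcal G)\le C\Big(\sqrt{v\log(1+M)/n}+a\log(1+M)/n\Big). \tag{5.1}$$

The second is Talagrand's minoration for independent random signs $\epsilon_i$ [21, Chapter 5]: if $x^1,\dots,x^M\in[-1,1]^n$ have mutual Euclidean distances at least $a$, then

$$\mathbb E\max_k\sum_i\epsilon_ix^k_i\ge c\min\{a\sqrt{\log M},\,a^2\}. \tag{5.2}$$

### 5.1. An Upper Bound.

The next lemma is Ossiander's chaining with adaptive truncation [19], arranged for brackets that are small in weak $L_1$. The resulting bound has the form known for classes of sets, compare [15].

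**Lemma 5.1.** *Let $\mathcal G$ be a countable family of functions with values in $[0,1]$, and put $\delta_q=2^{-q}$. Let $H_q\ge1$ satisfy $\sqrt2H_q\le H_{q+1}\le KH_q$. Suppose that for each $q$ there is a partition of $\mathcal G$ into at most $e^{KH_q}$ cells whose oscillations satisfy $P(O>u)\le K\delta_q/u$ for all $u>0$. Then*
$$\Delta_n(\mathcal G)\le C_K\sum_{q\ge0}e_q,\qquad e_q=\min\{\delta_q,\sqrt{\delta_qH_q/n}\}.$$

*Proof.* Constants may depend on $K$. Take the trivial partition at level $0$ and intersect successive partitions. They are then nested, with at most $e^{CH_q}$ cells at level $q$. For $g\in\mathcal G$ let $g_q$ be a fixed representative of its cell and $O_q$ the oscillation of that cell.

Put $a_q=\min(1,n\delta_q/H_q)$ and $\nu=\min\{q:O_q>a_q\}$. Note that $a_q\le a_{q-1}\le2Ka_q$. For every $L\ge1$,
$$g-g_0=\sum_{q=1}^L(g_q-g_{q-1})1_{\{\nu\ge q\}}+\sum_{q=0}^{L-1}(g-g_q)1_{\{\nu=q\}}+(g-g_L)1_{\{\nu\ge L\}}.$$
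The last term is bounded by $a_{L-1}$, which tends to $0$.

The $q$-th term of the first sum depends only on the cell at level $q$. It is bounded in modulus by $O_{q-1}1_{\{O_{q-1}\le a_{q-1}\}}$, whose second moment is at most $C\delta_qa_q$. By (5.1) it contributes at most
$$C\big(\sqrt{\delta_qa_qH_q/n}+a_qH_q/n\big)\le Ce_q.$$

The $q$-th term of the second sum is bounded in modulus by $V_q=O_q1_{\{\nu=q\}}$. Its deviation is therefore at most $|(P_n-P)V_q|+2PV_q$. The function $V_q$ vanishes unless $a_q<1$, in which case $e_q=\delta_q$. For $q=0$ the bound $Ce_0$ is then trivial. For $q\ge1$, the preceding application of (5.1) also covers $V_q$, and
$$PV_q\le a_{q-1}P(O_q>a_q)\le C\delta_q.$$
Finally, $\mathbb E|(P_n-P)g_0|\le n^{-1/2}\le e_0$. □

### 5.2. A One-Sided Lower Bound.

Section 7 requires a version of Sudakov minoration without absolute values.

**Lemma 5.2.** *Let $0<\delta\le1$. Let $\mathcal G$ be a finite class of at least $e^H\ge1$ functions with values in $[0,1]$, such that $P(g-g')^2\ge\delta$ for distinct members. Then*
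$$\mathbb E\max_{g\in\mathcal G}(P_n-P)g\ge c\min\{\delta,\sqrt{\delta H/n}\}-Cn^{-1/2}.$$

*Proof.* Put $H'=\min(H,n\delta/32)$. If $H'\le4$, the right side is negative for a suitable $C$, while the left side is nonnegative. Otherwise retain $\lceil e^{H'}\rceil$ of the functions.

By Chernoff's bound, a given pair has $P_n(g-g')^2<\delta/2$ with probability at most $e^{-n\delta/8}\le e^{-4H'}$. By Chebyshev's inequality, a given function has $(P_n-P)g<-2/\sqrt n$ with probability at most $1/16$. Hence there is an event $\Omega_0$ of probability at least $\frac12$ on which all pairs satisfy $P_n(g-g')^2\ge\delta/2$ and at least half of the functions satisfy $(P_n-P)g\ge-2/\sqrt n$.

With independent signs $\epsilon_i$ consider
$$S=\max_g\frac1n\sum_i(1+\epsilon_i)\big(g(W^i)-Pg\big).$$
Conditioning on the signs and applying Jensen's inequality gives $\mathbb ES\le2\,\mathbb E\max_g(P_n-P)g$.

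Now condition on the sample instead. On $\Omega_0$, apply (5.2) to the good half of the functions. The conditional mean of $S$ is then at least $c\min\{\delta,\sqrt{\delta H'/n}\}-3/\sqrt n$. Off $\Omega_0$ it is at least $(P_n-P)g_0$ for a fixed $g_0$, which costs at most $n^{-1/2}$ in expectation. □

## 6. The Uniform Sample Error

### 6.1. Half-Spaces and Convex Continuation Regions.

For the lower bound we place many tangent half-spaces around a ball, in such a way that each can be the only one that the path hits.

**Lemma 6.1.** *Fix distinct $x_0,z\in\mathbb R^d$, put $r=|x_0-z|$, and let $0<\eta<\min(\frac18,\frac r2)$. There are constants $c,C_0$, depending on these data, such that the following holds for $C_0T^{-1/\gamma}\le\delta\le1/C_0$.*

*There exist $M\ge c\delta^{-\gamma}$ distinct dates $s^\alpha$ within $\eta$ of $\frac32$, unit vectors $v^\alpha$, and disjoint events $E_\alpha$ determined by $W|_{[1,2]}$. Each has probability at least $c\delta^{1+\gamma}$, and on $E_\alpha$:*

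(a) *$\langle W_{s^{\alpha'}}-z,v^{\alpha'}\rangle\ge r$ if and only if $\alpha'=\alpha$;*

(b) *$|W_s-z|<r+5\delta$ for all $s\in[1,2]$;*

(c) *$|W_{s^\alpha}-x_0|\le\eta$ and $|W_2-z|\le\eta$.*

*Proof.* Let $\mathcal O$ be the open ball with centre $z$ and radius $r$. For a large constant $L$, choose at least $c\delta^{-D/2}$ unit vectors $v_k$ that are $L\sqrt\delta$-separated and satisfy $|z+rv_k-x_0|\le\eta/2$. For $d=1$ this is the single vector $(x_0-z)/r$. Put
$$K_k=\{z+(r-t)v_k+w:\ \delta\le t\le2\delta,\ w\perp v_k,\ |w|^2\le r\delta\}.$$
For small $\delta$, the set $K_k$ lies in $\mathcal O$ at distance at least $\delta/4$ from $\partial\mathcal O$, and $|K_k|\ge c\delta^{1+D/2}$. If $x$ is within $4\delta$ of $K_k$ and $l\ne k$, then for large $L$

$$\langle x-z,v_l\rangle\le r-\tfrac r2|v_k-v_l|^2+\sqrt{r\delta}\,|v_k-v_l|+6\delta<r. \tag{6.1}$$

Put $w_i=\frac32+2i\delta^2$ for $0\le i\le\eta/(3\delta^2)$. If $C_0$ is large, each interval $[w_i,w_i+\delta^2]$ contains at least as many dates as there are vectors $v_k$. Assign to each pair $\alpha=(i,k)$ its own date $s^\alpha$ in this interval, and put $v^\alpha=v_k$. Let $E_\alpha$ be the event that

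(i) $W$ stays in $\mathcal O$ during $[1,w_i-\delta^2]$, and $x:=W_{w_i-\delta^2}\in K_k$;

(ii) $|W-x|\le4\delta$ during $[w_i-\delta^2,w_i+2\delta^2]$, $|W-x-3\delta v_k|\le\delta/2$ during $[w_i,w_i+\delta^2]$, and $|W_{w_i+2\delta^2}-x|\le\delta/8$;

(iii) $W$ stays in $\mathcal O$ during $[w_i+2\delta^2,2]$, and $|W_2-z|\le\eta$.

Properties (a)–(c) follow from these conditions and (6.1). Property (a) makes the events disjoint.

For times in $[\frac14,1]$, the Dirichlet heat kernel of $\mathcal O$ at $(x,x')$ is at least $c\operatorname{dist}(x,\partial\mathcal O)\operatorname{dist}(x',\partial\mathcal O)$, see [9]. Hence (i) has probability at least $c\delta|K_k|$. Given the past, (ii) has a fixed positive probability by scaling, and (iii) has probability at least $c\delta$. The product is at least $c\delta^{3+D/2}=c\delta^{1+\gamma}$. □

**Theorem 6.2.** *Under Assumption 2.1, for all $n\ge1$ and $T\ge2$,*
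$$\Delta_n(\mathcal Y_T^{\rm aff})\asymp\min\Big\{\sqrt{T^{(d+1)/(d+3)}/n},\ n^{-2/(d+5)}\Big\},\qquad\Delta_n(\mathcal Y_T^{\rm cvx})\le Cn^{-2/(d+5)}.$$
*In particular, both quantities have exact order $n^{-2/(d+5)}$ when $T\ge n^{(d+3)/(d+5)}$.*

*Proof.* By Theorem 4.4 and Lemma 5.1, the uniform error over $\mathcal R_T$ is at most

$$C\sum_{\delta=2^{-q}}\min\{\delta,\sqrt{\delta H(\delta)/n}\}. \tag{6.2}$$

The terms are bounded by $\min\{\delta,\sqrt{\delta^{1-\gamma}/n}\}$, which decays geometrically on both sides of $\delta=n^{-1/(1+\gamma)}$. For finite $T$, the quantity $\delta H(\delta)$ also decays geometrically on both sides of $\delta=T^{-1/\gamma}$, where it equals $T^{1-1/\gamma}$. So (6.2) is at most $C\Phi(n,T)$ for every $T\le\infty$. By Section 2.3 this proves both upper bounds.

For the lower bound, Assumption 2.1 lets us choose $x_0,z,\eta$ as in Lemma 6.1 such that

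$$|f(s,x)-f(2,z')|\ge\eta\quad\text{whenever }|s-\tfrac32|,\ |x-x_0|,\ |z'-z|\le\eta. \tag{6.3}$$

Put

$$\delta=\max\{C_0T^{-1/\gamma},\,n^{-1/(1+\gamma)}\}. \tag{6.4}$$

If $\delta$ exceeds a small constant, then $n$ or $T$ is bounded and (2.1) suffices.

Otherwise define $y_\omega$ for $\omega\in\{0,1\}^M$ as follows. The exercise region at $s^\alpha$ is $\{\langle x-z,v^\alpha\rangle\ge r\}$ if $\omega_\alpha=1$, and all other regions are empty. If $\omega_\alpha\ne\omega'_\alpha$, then on $E_\alpha$ one rule stops at $s^\alpha$ and the other at time $2$. Thus $|y_\omega-y_{\omega'}|\ge\eta$ on $E_\alpha$.

The Varshamov–Gilbert bound supplies $e^{cM}$ vectors at mutual Hamming distance at least $M/8$. Their payoffs satisfy $P(y_\omega-y_{\omega'})^2\ge cM\delta^{1+\gamma}\ge c\delta$. Lemma 5.2 and (6.4) give

$$\mathbb E\max_\omega(P_n-P)y_\omega\ge c\sqrt{\delta^{1-\gamma}/n}-Cn^{-1/2}. \tag{6.5}$$

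The first term has order $\Phi(n,T)$, and the second is absorbed by means of (2.1). □

### 6.2. Quadratic Regions.

**Theorem 6.3.** *Under Assumption 2.1, for all $n\ge1$ and $T\ge2$,*
$$\Delta_n(\mathcal Y_T^{\rm quad})\asymp\min\{1,\sqrt{T\log T/n}\}.$$

*Proof.* The upper bound is (1.2). By (2.1) we may assume that $T$ is large. Take $x_0,z,\eta$ as in (6.3), and let $\mathcal D$ be the set of dates within $\eta$ of $\frac32$. For a small constant $\varepsilon<\eta/8$, the slabs
$$J_k=\{x:|x^{(1)}-x_0^{(1)}-k\eta/(4T)|\le\varepsilon/T\},\qquad k=1,\dots,T,$$
are disjoint quadratic regions. Here $x^{(1)}$ is the first coordinate. For $\omega\in\{1,\dots,T\}^{\mathcal D}$ use $J_{\omega_s}$ at each date $s\in\mathcal D$, and the empty set at the other dates.

A greedy choice gives at least $(\sqrt T/2)^{|\mathcal D|}\ge e^{cT\log T}$ vectors, any two of which differ at half of the dates or more. Fix two of them and a date $s$ with $\omega_s\ne\omega'_s$. Let $E_s$ be the event that $W_s\in J_{\omega_s}$, $|W_s-x_0|\le\eta$, $|W_2-z|\le\eta$, and neither rule's region is hit at any other date.

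The joint density of $W^{(1)}_s$ and $W^{(1)}_{s'}$ is at most $C|s-s'|^{-1/2}$. Therefore
$$P(E_s)\ge\frac{c\varepsilon}T-\frac{C\varepsilon^2}{T^2}\sum_{s'\in\mathcal D\setminus\{s\}}|s-s'|^{-1/2}\ge\frac{c\varepsilon-C\varepsilon^2}{T}.$$
These events are disjoint, and $|y_\omega-y_{\omega'}|\ge\eta$ on each. For small $\varepsilon$ we obtain $P(y_\omega-y_{\omega'})^2\ge c$. Lemma 5.2 and (2.1) finish the proof. □

Consider now the Black–Scholes put with strike $1$, interest rate $\rho>0$ and volatility $\varsigma>0$:

$$S_s=S_0\exp\big((\rho-\varsigma^2/2)s-\varsigma W_s\big),\qquad f(s,W_s)=e^{-\rho s}(1-S_s)^+. \tag{6.6}$$

It satisfies Assumption 2.1.

**Corollary 6.4.** *Let $\mathcal Y$ be the class of [12] for this put, with basis $1,S,\dots,S^{k-1}$ at every date. With constants depending on $k$,*
$$\Delta_n(\mathcal Y)\asymp\begin{cases}\min\{T^{1/4}n^{-1/2},\,n^{-1/3}\},&k=1,2,\\[2pt]\min\{1,\sqrt{T\log T/n}\},&k\ge3.\end{cases}$$

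*Proof.* For $k\le2$, convexity of the payoff in $S$ makes every continuation region an interval, so (6.2) applies with $2T$ cuts. For $k\ge3$ use (1.2).

For the lower bounds choose $x_0$ in the money and $z<x_0$ out of the money. The half-lines used in Theorem 6.2 are then produced by constant functions $h_t$. An interval $[a,a']\subset(0,1)$ of prices, as used in Theorem 6.3, is produced by $h_t=e^{-\rho s_t}\big(1-S+K(S-a)(S-a')\big)$ with $K$ large. □

### 6.3. Exercise from Time Zero.

Let $\mathcal Y_T^0$ be defined like $\mathcal Y_T^{\rm aff}$, but with the dates $t/T$, $1\le t\le2T$.

**Proposition 6.5.** *We have $c\,\Phi(n,T)\le\Delta_n(\mathcal Y_T^0)\le C\,\Phi(n,T)\log T$. However, $\liminf_{T\to\infty}\Delta_n(\mathcal Y_T^0)\ge c$ for every $n$.*

*Proof.* The first inequality follows by inclusion. For the second, cover the dates by the blocks $(2^{-i},2^{1-i}]$, $0\le i<L$, where $L\le C\log T$ is a power of two. Each block rescales to $(1,2]$ and has at most $T$ dates.

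Take the product of the partitions of Theorem 4.4 at accuracy $\delta/L$. Rescaling only lengthens gaps between stopping times, so a union bound over the blocks gives (4.2) for each product cell. The oscillation bound follows as before. Lemma 5.1 with $H_q=LH(2^{-q}/L)$ then yields at most $L$ times the sum (6.2).

Now fix $n$. By Blumenthal's law, each sample path almost surely has the strictly largest first coordinate during some open time interval in every neighbourhood of $0$. For large $T$ these intervals contain dates. Any prescribed subset of the paths can then be stopped arbitrarily early by half-spaces, while the others run until time $2$. With independent signs $\epsilon_i$, Fatou's lemma gives
$$\liminf_{T\to\infty}\ \mathbb E\sup_{y\in\mathcal Y^0_T}\frac1n\sum_i\epsilon_iy(W^i)\ge\tfrac12P|f(0,0)-f(2,W_2)|>0.$$
By desymmetrization the expectation on the left is at most $2\Delta_n(\mathcal Y_T^0)+n^{-1/2}$. Combine this with (2.1). □

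## 7. The Foresight Bias of an Optimized Boundary

The lower bounds so far use rules of little financial value. We now show that the same deviation occurs among nearly optimal rules.

For the put (6.6), let $y_b$ be the payoff with exercise regions $[b_t,\infty)$, and let $v_T$ be the Bermudan price for the dates $s_1,\dots,s_T$. Joint optimization of the thresholds on the sample gives the estimator
$$\hat v_n=\sup_bP_ny_b.$$

We use the following facts on the American put with maturity $2$. See [17, Section 2.7], and [3, 8] for smoothness. The critical price $S^*(s)\in(0,1)$ is nondecreasing and smooth for $s<2$. Write the exercise region as $\{W_s\ge\beta(s)\}$ and the discounted value as $V(s,W_s)$. Then $V=f$ on this region and at maturity, and

$$V(s,W_s)+\int_0^s\rho e^{-\rho u}1_{\{W_u\ge\beta(u)\}}\,du \tag{7.1}$$

is a martingale. The properties of $S^*$ imply that $\beta$ is bounded on $[1,2)$ and that $\beta(s')\le\beta(s)+C(s'-s)$ for $s'>s$.

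**Theorem 7.1.** *There is a constant $C_1$ such that, for $n\ge C_1$ and $T\ge C_1n^{2/5}$,*
$$\mathbb E\hat v_n-v_T\asymp\min\{T^{1/4}n^{-1/2},\ n^{-1/3}\}.$$
*The upper bound holds for all $n$ and $T$.*

*Proof.* Since $Py_b\le v_T$, the upper bound follows from Theorem 6.2.

For the lower bound take $\delta$ from (6.4), with $\gamma=2$. Choose $\tilde\beta\in C^2[1,2]$ with $\tilde\beta\le\beta$ on $[1,2)$ and $\tilde\beta=\beta$ on $[\frac54,\frac74]$. Use Lemma 6.1 with $x_0=0$ and $z=-r$, and impose its events on $\tilde W=W-\tilde\beta$. Take $r$ so large that (c) forces the put to expire worthless.

By the Cameron–Martin formula and an integration by parts, the law of $\tilde W|_{[1,2]}$ has a density with respect to that of $W|_{[1,2]}$ which is bounded below on bounded sets of paths. In view of (b), the events still have probability at least $c\delta^3$.

For $\omega\in\{0,1\}^M$ use the threshold $\beta(s^\alpha)$ at the dates $s^\alpha$ with $\omega_\alpha=1$, and the threshold $\beta(s)+5\delta$ at every other date $s<2$. On $E_\alpha$ the payoff is $0$ if $\omega_\alpha=0$, and at least $e^{-2\rho}(1-S^*(\frac74))$ if $\omega_\alpha=1$. Hence (6.5) holds for these rules.

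It remains to show that they are nearly optimal. Each stops at a time $\tau$ at which $V=f$. Optional stopping in (7.1), together with $PV(1,W_1)\ge v_T$, gives
$$v_T-Py_\omega\le\rho\int_1^2P\big(\tau>u,\ W_u\ge\beta(u)\big)\,du.$$
Since $\delta^2\ge1/T$, the interval $[u+\delta^2,u+2\delta^2]$ contains a date unless $u+2\delta^2\ge2$. The threshold at that date is at most $\beta(u)+C\delta$. On $\{\tau>u,\ W_u\ge\beta(u)\}$, the conditional probability of $\tau\le u+2\delta^2$ is therefore at least $c$. Thus
$$v_T-Py_\omega\le C\int_1^2P(u<\tau\le u+2\delta^2)\,du\le C\delta^2.$$

Combining this with (6.5), we obtain
$$\mathbb E\hat v_n-v_T\ge c(n\delta)^{-1/2}-Cn^{-1/2}-C\delta^2.$$
A large $C_1$ makes $\delta n^{1/5}$ as small as we please. The first term then dominates, and it has the asserted order. □

## 8. Outlook

The upper bounds control the gap between in-sample and out-of-sample value for every algorithm that selects its rule from the classes considered. The lower bounds of Section 6 concern whole classes. They show that no uniform argument can improve (1.2) for quadratic bases, but they do not assert that least squares regression selects the unfavourable rules.

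Three questions remain open. Proposition 6.5 leaves a logarithmic gap when exercise begins at time zero. Theorem 7.1 does not determine the bias below $T\approx n^{2/5}$, nor the exact out-of-sample loss of the optimized boundary. Finally, our proofs use the scaling and the independent increments of Brownian motion, and it would be of interest to extend Theorem 3.2 and the rate (1.3) to uniformly elliptic diffusions.
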